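# Cycle Minors and the Integrality Gap for Traveling Salesman Paths

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *traveling salesman walk problem* asks for a cheapest walk between two given vertices of a connected undirected graph that passes through every vertex. Lam and Newman showed that its cut relaxation is exact for all endpoints precisely when the graph has no $C_6$ minor. Li recently showed that the integrality gap never exceeds $3/2$. We study the range between these two results.

We prove that for every connected graph and every pair of endpoints the gap is $3/2-\Theta(1/\ell)$. Here $2\ell$ is the length of the longest cycle minor on which the endpoints are opposite, and $\ell=1$ if there is none. The implied constants are absolute, though far apart. The upper bound builds on Li's method and on the theorem of Karlin, Klein and Oveis Gharan for tours. We also show that the worst gap on $n$ cities is $3/2-\Theta(1/n)$, with constants within a factor of ten. Finally, three properties of a minor-closed class are shown to be equivalent: it excludes a cycle, its gaps are bounded away from $3/2$, and the facets of its walk polyhedra have bounded coefficients.

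## 1 Introduction

Let $G=(V,E)$ be a simple connected graph with costs $c\ge 0$ on its edges, and let $s,t\in V$. An *$s$-$t$ walk* will always mean a walk from $s$ to $t$ that passes through every vertex. Finding a cheapest one is the same as solving the traveling salesman path problem in the shortest path metric of $G$. The standard lower bound on its cost comes from minimizing $c$ over

$$
P(G,s,t)=\left\{x\in\mathbb R^E_{\ge0}:\ 
\begin{array}{ll}
x(\delta(S))\ge 1 & \text{if } S \text{ separates } s \text{ from } t\\
x(\delta(S))\ge 2 & \text{for all other } \emptyset\ne S\subsetneq V
\end{array}\right\}.
$$

Two lines of work examine the quality of this bound. The first asks on which graphs it is exact. Fonlupt and Naddef [FN92] answered this for closed walks, and Lam and Newman [LN08] answered it for walks with arbitrary endpoints. The second asks how large the error can be on any graph. The upper bound on the ratio was lowered in a long series of papers, including [AKS15, SvZ19, Zho20], until Li [Li26] reached the optimal value $3/2$.

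A cycle is the critical example in both lines. The 6-cycle is the only minimal obstruction to exactness, and long cycles give the lower bound $3/2$. Many other graphs also have large gaps, since the complete graph on $n$ vertices carries every metric on $n$ points. We show that cycle minors nevertheless account for the distance of the gap from $3/2$, up to a constant factor, in every graph.

### 1.1 Notation and definitions

For disjoint vertex sets $S,S'$, we write $E(S)$ for the edges inside $S$, $E(S,S')$ for the edges between $S$ and $S'$, and $\delta(S)=E(S,V\setminus S)$. For $x\in\mathbb R^E$ and $F\subseteq E$, let $x(F)=\sum_{e\in F}x_e$ and $c(x)=\sum_e c_ex_e$. The vector $x|_F$ agrees with $x$ on $F$ and is zero elsewhere. A *$Q$-join* is a set or multiset of edges whose set of odd-degree vertices is $Q$.

A walk is identified with its vector of edge multiplicities. Thus the $s$-$t$ walks are the connected spanning multigraphs with odd degree exactly at $s$ and $t$, or nowhere if $s=t$. Their convex hull is the *walk polyhedron*.

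Let OPT be the least cost of an $s$-$t$ walk, LP the least cost of a point of $P(G,s,t)$, and $d(s,t)$ the distance from $s$ to $t$. The *integrality gap* $\operatorname{gap}(G,s,t)$ is the least $\rho\ge1$ such that $\mathrm{OPT}\le\rho\,\mathrm{LP}$ for all $c\ge0$. We write $\operatorname{gap}(G)$ for its maximum over $s$ and $t$. The *circumference* of $G$ is the length of a longest cycle, taken to be 2 for a tree.

**Example 1.1** *Let $G$ be a cycle that $s$ and $t$ divide into sides with $a$ and $b$ edges, where $a\le b$. An $s$-$t$ walk has odd multiplicities on one side and even multiplicities on the other, and it omits at most one edge. With unit costs, $\mathrm{OPT}=2a+b-2$. The all-ones vector gives $\mathrm{LP}\le a+b$.*

### 1.2 Our results

Our main theorem determines $3/2-\operatorname{gap}(G,s,t)$ up to an absolute constant factor, in terms of the longest cycle minor on which $s$ and $t$ are opposite. In particular, a graph of circumference $k$ has gap $3/2-\Theta(1/k)$, however many vertices it has. To our knowledge, no upper bound below $3/2$ was known for $C_k$ minor free graphs with general $k$, or for instances on $n$ cities with general $n$.

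The closest earlier work is [LN08] and [Li26]. Benoit and Boyd [BB08] computed the gap for tours on small numbers of cities. Traub and Vygen [TV18] studied how the gap for unit costs depends on $d(s,t)$.

The results are stated in Section 2. In Section 3, we cut the graph at vertices that a given LP solution almost never bypasses. We show that if there is no long cycle minor, then the resulting segments, or the edges that bypass their ends, must be expensive in terms of cost per edge. In Section 4, we round the LP solution so as to save a fraction of the most expensive edges in all segments at once. Section 5 combines the two steps. Section 6 concerns linear descriptions of the walk polyhedron.

We do not determine the gap exactly, and we do not address running times.

## 2 Integrality Gaps of Graphs

We begin with three earlier results. The first is the starting point of this paper, and the other two are used in the proofs.

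**Theorem 2.1** [LN08] *A connected graph has gap 1 if and only if its circumference is at most 5.*

**Lemma 2.2** [Li26, Lemma 5.1] *Let $H$ be a loopless multigraph, and let $y\in[0,1]^{E(H)}$ have value at least 2 on every cut. Let $Q\subseteq V(H)$ have even size, and let $\emptyset\neq U\subsetneq V(H)$. Then there is a random $Q$-join $J\subseteq E(H)$ that contains each edge $e$ with probability at most $y_e/2$ and meets $\delta(U)$ with probability at least $1/2$.*

**Theorem 2.3** [KKO22] *Let $\varepsilon_0=10^{-36}$. If $y\ge0$ has value at least 2 on every cut of $G$, then some closed walk through all vertices costs at most $(3/2-\varepsilon_0)\,c(y)$.*

Theorem 2.3 is stated in [KKO22] for metrics and with degree constraints. The form above is equivalent by [GB93].

As in [LN08], a *labeled minor* is obtained by deleting and contracting edges, with the labels $s$ and $t$ passed on to the contracted vertices.

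**Definition 2.4** *Let $\ell(G,s,t)$ be the largest $\ell\ge 2$ such that $G$ has as a labeled minor the cycle $C_{2\ell}$ with $s$ and $t$ at distance $\ell$. If there is no such minor, let $\ell(G,s,t)=1$.*

Our main theorem is the following.

**Theorem 2.5** *For every connected graph $G$ and all $s,t\in V$, with $\ell=\ell(G,s,t)$,*

$$\frac32-\frac1\ell\ \le\ \operatorname{gap}(G,s,t)\ \le\ \frac32-\frac{\varepsilon_0}{10^4\,\ell+1}.$$

For $s=t$ the upper bound says that the gap for tours is bounded away from $3/2$. Some result like Theorem 2.3 is therefore needed in the proof.

The theorem can be applied to the support of any $x\in P(G,s,t)$. Hence, if $\mathrm{OPT}>(3/2-\varepsilon)c(x)$ and $\varepsilon$ is sufficiently small, the support of $x$ has a cycle minor of length $\Omega(1/\varepsilon)$ on which $s$ and $t$ are opposite.

If $G$ has circumference $k$, the maximum of $\ell(G,s,t)$ over $s$ and $t$ is $\lfloor k/2\rfloor$. This gives the following.

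**Corollary 2.6** *Every connected graph $G$ of circumference $k$ satisfies*

$$\frac32-\frac2{k-1}\ \le\ \operatorname{gap}(G)\ \le\ \frac32-\frac{\varepsilon_0}{10^4\,k}.$$

When the number of cities is bounded, Theorem 2.3 is not needed and the constants are much better. The *Held–Karp relaxation* of a metric instance with $s\ne t$ is $P(K_n,s,t)$ with the added equations $x(\delta(s))=x(\delta(t))=1$ and $x(\delta(v))=2$ for all other $v$.

**Theorem 2.7** *For $n\ge 6$, the largest integrality gap of the Held–Karp relaxation on $n$ cities with $s\ne t$ lies between $\frac32-\frac5{2n}$ and $\frac32-\frac1{4(n-1)}$.*

Theorem 2.1 gives a linear description of the walk polyhedron when $C_6$ is excluded. Our last result shows what remains of this when a longer cycle is excluded.

**Theorem 2.8** *For a minor-closed class $\mathcal G$, the following are equivalent.*

1. *Some cycle does not belong to $\mathcal G$.*
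2. *The supremum of $\operatorname{gap}(G)$ over connected $G\in\mathcal G$ is less than $3/2$.*
3. *There is a number $b$ such that, for all connected $G\in\mathcal G$ and all $s,t$, the walk polyhedron is described by inequalities whose left-hand sides have coefficients in $\{0,1,\dots,b\}$.*

## 3 Bottlenecks and Cycle Minors

In this section and the next, fix $s\ne t$, costs $c\geq 0$, a point $x\in P(G,s,t)$, and a number $0\le\eta\le 1/100$.

**Definition 3.1** *A* bottleneck *is a triple $(L,v,R)$ such that $L,\{v\},R$ partition $V$, with $s\in L$, $t\in R$ and $x(E(L,R))\le\eta$. A* chain *is a sequence of triples $(L_i,v_i,R_i)$, $0\le i\le q$, with the following properties. It begins with $(\emptyset,s,V\setminus\{s\})$ and ends with $(V\setminus\{t\},t,\emptyset)$, its other members are bottlenecks, and $L_{i-1}\cup\{v_{i-1}\}\subseteq L_i$ for all $i\geq 1$. A chain is* maximal *if no bottleneck can be inserted into it.*

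Given a chain, let

$$W=\{v_0,\dots,v_q\},\qquad B_i=E(L_i,R_i),\qquad B=\textstyle\bigcup_i B_i.$$

For $1\le i\le q$, the *segment* $V_i$ is $(L_i\cup\{v_i\})\setminus L_{i-1}$. Its *ends* are $v_{i-1}$ and $v_i$, and its other vertices are *interior*. Let $E_i=E(V_i)$ and $G_i=(V_i,E_i)$. The sets $B,E_1,\dots,E_q$ partition $E$. Edges outside $B$ are called *local*.

A set $S$ with $s\in S$, $t\notin S$ and $x(\delta(S))<2$ is *narrow*. It *splits* $V_i$ if it contains some but not all vertices of $V_i$.

**Lemma 3.2**

(a) *Every cut of $G_i$ has $x$-value at least $1-2\eta$. If it does not separate the ends, its value is at least $2-2\eta$.*

(b) *The narrow sets are nested. Each of them splits exactly one segment $V_i$, contains $L_{i-1}\cup\{v_{i-1}\}$, and is disjoint from $R_i\cup\{v_i\}$.*

*Proof.* (a) Add $L_{i-1}$ to the side that contains $v_{i-1}$, and add $R_i$ to the side that contains $v_i$. This gives a cut of $G$ whose additional edges lie in $B_{i-1}\cup B_i$. It separates $s$ from $t$ only if the original cut separates the ends.

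(b) The first assertion is from [AKS15]. If $S\setminus S'$ and $S'\setminus S$ are both nonempty, then

$$x(\delta(S))+x(\delta(S'))\ge x(\delta(S\setminus S'))+x(\delta(S'\setminus S))\ge4,$$

so $S$ and $S'$ are not both narrow.

A narrow set separates the ends of an odd number of segments. If it split more than one segment, (a) would give its cut a value of at least $3-6\eta>2$. The segments before the split one therefore lie on the side of $s$, and those after it lie on the side of $t$. □

For $F\subseteq E$ and $0<\alpha\le x(F)$, let $\operatorname{top}(F,\alpha)$ be a vector $w$ of largest cost subject to $0\le w\le x|_F$ and $w(F)=\alpha$. Its *threshold* is the least cost $\lambda$ of an edge in its support. We have $c(w)\ge\alpha\lambda$. The edges of $F$ that cost more than $\lambda$ satisfy $w_e=x_e$, and their total $x$-value is less than $\alpha$.

The next lemma is the only place where the upper bound uses cycle minors.

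**Lemma 3.3** *Let $\eta=1/100$, take a maximal chain, and let $\mu_i$ be the threshold of $\operatorname{top}(E_i,\eta/2)$. Then*

$$d(s,t)\le \ell(G,s,t)\Big(4\sum_{i=1}^q\mu_i+200\,c(x|_B)\Big).$$

*Proof.* Let $G_i'$ be the spanning subgraph of $G_i$ formed by the edges of cost at most $\mu_i$. The omitted edges have $x$-value less than $\eta/2$, so $G_i'$ is connected by Lemma 3.2(a). Let $G'$ be the union of the graphs $G_i'$.

Call an interior vertex $a$ of a segment *critical* if it separates $s$ from $t$ in $G'$. For such a vertex, let $R(a)$ be the component of $t$ in $G'-a$, and let $L(a)=V\setminus(R(a)\cup\{a\})$.

If $a\in V_i$, then $L(a)$ contains $L_{i-1}\cup\{v_{i-1}\}$ and $R(a)$ contains $R_i\cup\{v_i\}$. Since the chain is maximal, $x(E(L(a),R(a)))>\eta$. The local edges in this set are omitted edges of $G_i$. Hence

$$x\big(B\cap E(L(a),R(a))\big)\ge\eta/2 .$$

Order the critical vertices from $s$ to $t$. The sets $L(a)$ increase and the sets $R(a)$ decrease, so each edge lies in $E(L(a),R(a))$ for an interval of critical vertices $a$. Interval matrices are totally unimodular. There is therefore a set $B'\subseteq B$ that meets every $E(L(a),R(a))$ and has cost at most $(2/\eta)\,c(x|_B)=200\,c(x|_B)$. Let $H=G'+B'$.

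**Claim:** At most one interior vertex of each segment separates $s$ from $t$ in $H$.

Suppose that two interior vertices $a,a'$ of $V_i$ do so. Both are critical; say that $a$ comes first. Choose an edge $pr\in B'$ with $p\in L(a)$ and $r\in R(a)$.

Since $a$ separates $s$ from $t$ in $H$, the vertex $p$ lies in a component $D$ of $G'-a$ that contains neither $s$ nor $t$. Such a component lies in the interior of $V_i$. As $pr\in B$, we have $r\notin V_i$, and so $r\in R_i$. In $G'-a'$, the vertex $p$ is joined to $s$ through $D$ and $a$, and $r$ is joined to $t$. Thus $a'$ does not separate $s$ from $t$ in $H$. This contradiction proves the claim.

Let $s=b_0,b_1,\dots,b_M=t$ be $s$, the vertices that separate $s$ from $t$ in $H$ in their natural order, and $t$. Let $H_j$ be the block of $H$ that contains $b_{j-1}$ and $b_j$, and put $\ell=\ell(G,s,t)$.

The block $H_j$ contains a $b_{j-1}$-$b_j$ path with at most $\ell$ edges. This is clear if $H_j$ is a single edge. Otherwise it contains two internally disjoint $b_{j-1}$-$b_j$ paths. If both had more than $\ell$ edges, then contracting a path from $s$ to $b_{j-1}$ and a path from $b_j$ to $t$ would lead to a labeled minor $C_{2\ell+2}$ with $s$ and $t$ opposite.

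Consequently $d(s,t)$ is at most $\ell$ times the sum, over $j$, of the largest edge cost in $H_j$. An edge of $B'$ lies in at most one block. By the claim, the connected graph $G_i'$ contains at most three of the vertices $b_j$, so it has edges in at most four of the blocks $H_j$. The sum is therefore at most $c(B')+4\sum_i\mu_i$. □

## 4 Rounding Along a Chain of Bottlenecks

Fix any chain. We construct a walk from a forest, a parity correction and some doubled edges. This plan is due to Sebő and van Zuylen [SvZ19] and refines Wolsey's analysis [Wol80].

We follow Li's version of the plan [Li26]. The greedy raising of narrow cuts, the layers (called blocks there), the use of matroid intersection, the sampling of the join and the ordering of components are all taken from that paper.

The new point is to root the forest at all vertices of $W$ simultaneously. This frees almost one unit of $x$ in every segment. Spending that unit may leave more than two components in a layer, and it leaves the roots to be joined to one another. We show that both costs are smaller than the saving.

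### 4.1 Layers

Order the local edges by cost, breaking ties in a fixed way. For a narrow set $S$, let $e(S)$ be the first local edge of $\delta(S)$, which exists by Lemma 3.2.

Start with $u=0$ and process the local edges from last to first. At edge $e$, give $u_e$ the least nonnegative value for which $(x+u)(\delta(S))\ge2$ for all narrow $S$ with $e(S)=e$. Let $y=x+u$. Then $u\le1$, $u$ vanishes on $B$, and $y$ has value at least 2 on every cut.

A narrow set $S$ with $y(\delta(S))=2$ is a *boundary set*. If $u_e>0$, then $e=e(S)$ for some boundary set $S$. Indeed, the cut that determines $u_e$ contains no edge processed later.

Let $S_1\subset\dots\subset S_m$ be the boundary sets, and put $S_0=\emptyset$ and $S_{m+1}=V$. The sets $A_j=S_{j+1}\setminus S_j$ are the *layers*. Let $I_i$ be the set of edges of $E_i$ that lie inside a layer, and let $O_i=E_i\setminus I_i$. The support of $u$ lies in $\bigcup_iO_i$.

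A layer is *free* if it is disjoint from $W$. If $O_i\neq\emptyset$, then by Lemma 3.2(b) the boundary sets divide $V_i$ into a first part $D_i^-\ni v_{i-1}$, some free layers, and a last part $D_i^+\ni v_i$. Every free layer arises in this way. For a free layer $A=A_j$, the equations $y(\delta(S_j))=y(\delta(S_{j+1}))=2$ give

$$y(E(S_j,A))=\tfrac12\,y(\delta(A))\le2. \tag{1}$$

Let $w$ be a vector supported on the local edges with $0\le w\le x$, and let $\lambda_1,\dots,\lambda_q\ge0$. We call $(w,\lambda)$ *admissible* if the following hold for each $i$:

- $w(E_i)\le1-2\eta$;
- the edges of $O_i$ that cost more than $\lambda_i$ satisfy $w_e=x_e$ and have total $x$-value less than $1-2\eta$.

Let $\nu_i$ be the least number such that the ends of $G_i$ are joined in $G_i$ by a path whose edges all cost at most $\nu_i$.

**Theorem 4.1** *For every admissible $(w,\lambda)$,*

$$\mathrm{OPT}\le\frac32c(x)-c(x|_B)-\sum_{i=1}^q\Big(c(w|_{E_i})-\big(\tfrac12+2\eta+w(I_i)\big)\lambda_i-\eta\,\nu_i\Big).$$

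The rest of the section proves this theorem. We first arrange the free layers of each segment in a rooted forest.

**Lemma 4.2** *Suppose $O_i\ne\emptyset$. There is a forest with roots $D_i^-$ and $D_i^+$ whose other nodes are the free layers of $V_i$. Each free layer $A$ is joined to its parent by an edge $e_A\in O_i$, and the costs $p_A=c_{e_A}$ satisfy:*

(a) $p_A\le\lambda_i$;

(b) *every edge of $O_i$ that leaves the union of $A$ and its descendants costs at least $p_A$;*

(c) $\sum_A p_A\,u(\delta(A))\ge c(u|_{E_i})-\lambda_i$.

*Proof.* In $G_i$, contract each of $D_i^-$, $D_i^+$ and the free layers. Let $M$ be the minimum spanning tree of the result with respect to our edge order.

Every cut of this graph has $x$-value at least $1-2\eta$. By admissibility it contains an edge of cost at most $\lambda_i$, so all edges of $M$ cost at most $\lambda_i$. An edge of $E_i$ with $u_e>0$ is the first edge of some cut, so it belongs to $M$.

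Delete from $M$ the last edge $e^*$, in our order, of the path between $D_i^-$ and $D_i^+$. What remains is a minimum spanning tree of the graph in which these two nodes are identified. This gives (a) and (b). For (c), note that $u(\delta(A))\ge u_{e_A}$ and $c_{e^*}u_{e^*}\le\lambda_i$. □

### 4.2 The forest

Let $G_i^*$ be obtained from $G_i$ by identifying its ends. Given spanning trees $T_i$ of the graphs $G_i^*$, put

$$F=\bigcup_i\,(T_i\cap I_i).$$

A *piece* is a component of $(V,F)$ that is disjoint from $W$. Each piece lies in one layer and in the interior of one segment. If $O_i=\emptyset$, then $V_i$ contains no piece.

Let $k_A$ be the number of pieces in a free layer $A$. Let $k_i^*$ be the number of pieces in $D_i^-\cup D_i^+$. We write $z^+=\max\{z,0\}$.

**Lemma 4.3** *There is a random spanning tree $T_i$ of $G_i^*$ that contains each edge $e$ with probability at most $x_e-w_e$. If $O_i\neq\emptyset$, it can be chosen so that, for every free layer $A\subseteq V_i$,*

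$$\mathbb E\,k_A\le\tfrac12x(\delta(A))+w(E(A)),\qquad \mathbb E\,(k_A-2)^+\le w(E(A)),$$

*and also*

$$\mathbb E\,k_i^*\le2\eta+w(E(D_i^-))+w(E(D_i^+)).$$

*Proof.* We use the following theorem of Edmonds [Edm70]. Let $z\ge0$ be a vector on the edges of a graph with $N$ vertices. Then all maximal vectors $z'\le z$ in the forest polytope have the same coordinate sum, namely

$$\min_{\mathcal P}\big(N-|\mathcal P|+z(\delta(\mathcal P))\big). \tag{2}$$

Here $\mathcal P$ ranges over the partitions of the vertex set, and $\delta(\mathcal P)$ is the set of edges between different parts. We apply this to $z=x-w$ in three graphs.

*The graph $G_i^*$.* Take a partition into $p\ge2$ parts, and add $L_{i-1}\cup R_i$ to the part containing the ends. No part separates $s$ from $t$, so the edges of $G$ between parts have $x$-value at least $p$. At most $2\eta$ of this lies outside $E_i$, and $w(E_i)\le1-2\eta$. Hence $z(\delta(\mathcal P))\ge p-1$. Every maximal vector therefore lies in the spanning tree polytope of $G_i^*$. This proves the lemma when $O_i=\emptyset$.

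*A free layer $A$.* In a partition of $A$ into $p$ parts, each part has a cut of $x$-value at least 2. The edges between parts thus have $x$-value at least $p-x(\delta(A))/2$. So (2) is at least

$$|A|-\tfrac12x(\delta(A))-w(E(A)).$$

*The sets $D_i^\pm$.* The set $S=D_i^-\cup L_{i-1}$ is a boundary set. Take a partition of $D_i^-$ into $p$ parts, and add $L_{i-1}$ to the part containing $v_{i-1}$. Each part has a cut of $y$-value at least 2, and $y(\delta(S))=2$. The edges between parts therefore have $y$-value at least $p-1$. They lie in $E(D_i^-)\cup B_{i-1}$, where $y=x$. So (2) is at least

$$|D_i^-|-1-\eta-w(E(D_i^-)).$$

The same argument applies to $D_i^+$.

Choose a maximal vector in each free layer and in each of $D_i^-$ and $D_i^+$. These vertex sets are disjoint in $G_i^*$, except that the last two share one vertex. The sum of the chosen vectors thus lies in the forest polytope of $G_i^*$. Extend it to a maximal vector $z'\le z$.

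Consider the sets of $|V(G_i^*)|-1$ edges that meet each $E(A)$, for $A$ free, in either $\lfloor z'(E(A))\rfloor$ or $\lceil z'(E(A))\rceil$ edges. They are the bases of a matroid whose base polytope contains $z'$. By the matroid intersection theorem [Edm70], $z'$ is a convex combination of spanning trees that are also bases of this matroid. Sample $T_i$ from this combination.

We have $k_A=|A|-|T_i\cap E(A)|$, and $D_i^\pm$ contains $|D_i^\pm|-1-|T_i\cap E(D_i^\pm)|$ pieces. This gives the first and third inequalities. Since $k_A$ takes at most two consecutive integer values, $\mathbb E(k_A-2)^+=(\mathbb E k_A-2)^+$. The second inequality now follows from the first, because $x(\delta(A))\le4$ by (1). □

Sample the trees $T_i$ independently. Order the pieces so that those of a parent node in Lemma 4.2 precede those of its children. Within a free layer $A$, put first the piece that contains an end of $e_A$.

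### 4.3 The parity correction

Fix $F$, and let $Q$ be the symmetric difference of $\{s,t\}$ and the set of odd-degree vertices of $F$. We write $F+J$ for a multiset union.

**Lemma 4.4** *There is a random $Q$-join $J$, possibly with repeated edges, whose expected multiplicities are at most $y/2$ and which has the following properties for every free layer $A$.*

(a) *Every edge of $J$ that leaves $A$ lies in the component of $s$ in $F+J$.*

(b) *Such an edge exists with probability at least $y(\delta(A))/4$.*

(c) *If $k_A\ge2$, then with probability at least $1/2$ some edge of $J$ leaves the second piece of $A$.*

*Proof.* Replace edges by parallel copies so that $y\le1$. For $0\le j\le m$, form $H_j$ from $G$ by contracting each of $S_j$ and $V\setminus S_{j+1}$, if nonempty, to a single vertex. Let $Q_j$ consist of $Q\cap A_j$ and the contracted vertices. No edge of $F$ leaves a boundary set, so every boundary set meets $Q$ in an odd number of vertices. Hence $|Q_j|$ is even.

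Apply Lemma 2.2 in $H_j$ to obtain a random $Q_j$-join $J_j$. If $A_j$ is free and has at least two pieces, take $U$ to be its second piece. Otherwise choose $U$ arbitrarily.

A contracted vertex has odd degree in $J_j$, and its expected degree is at most 1. Its degree is therefore always 1, and each incident edge $e$ is used with probability exactly $y_e/2$. Thus $J_{j-1}$ and $J_j$ have the same distribution on $\delta(S_j)$.

Sample $J_0,J_1,\dots,J_m$ in turn, conditioning $J_j$ to agree with $J_{j-1}$ on $\delta(S_j)$. Each $J_j$ keeps its distribution, and the joins agree on all edges that their graphs share. Their union $J$ is a $Q$-join with exactly one edge in each cut $\delta(S_j)$, $1\le j\le m$. It has the required expected multiplicities and satisfies (c).

The only odd-degree vertices of $F+J$ are $s$ and $t$, so $F+J$ contains an $s$-$t$ path. This path uses the unique edge of each boundary cut, which proves (a). The edge of $J$ in $\delta(S_j)$ has an end in $A_j$ with probability $y(E(S_j,A_j))/2$. With (1), this proves (b). □

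### 4.4 Reconnection

*Proof of Theorem 4.1.* Let $O=\bigcup_iO_i$. Let $K\subseteq O$ be a cheapest set such that every component of $F+J+K$ meets $W$. Such a set exists because $\bigcup_i(T_i\cap O_i)$ has this property.

For $h>0$, let $O_{<h}$ be the set of edges of $O$ that cost less than $h$. Kruskal's algorithm, run with $W$ contracted, shows that

$$c(K)=\int_0^\infty \#\{\text{components of }F+J+O_{<h}\text{ disjoint from }W\}\,dh .$$

Fix $h$. A piece is a *leader* if its component in $F+O_{<h}$ contains no vertex of $W$ and no earlier piece. A leader *survives* if the same holds in $F+J+O_{<h}$. Let $N_i(h)$ and $N_i'(h)$ be the numbers of leaders and surviving leaders in $V_i$.

The integrand above equals $\sum_iN_i'(h)$. Since $T_i$ is a spanning tree of $G_i^*$,

$$N_i'(h)\le N_i(h)\le|\{e\in T_i\cap O_i:\ c_e\ge h\}|. \tag{3}$$

By admissibility, all three numbers vanish when $h>\lambda_i$.

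Suppose $h\le\lambda_i$ and $O_i\ne\emptyset$, and condition on $F$. We bound the expectation of $2n'-n$, where $n$ and $n'$ count the leaders and the surviving leaders in one part of $V_i$.

**Case 1.** The part is $D_i^-\cup D_i^+$. Then $2n'-n\le n\le k_i^*$.

**Case 2.** The part is a free layer $A$ with $p_A\ge h$. By Lemma 4.2(b), a component of $F+O_{<h}$ that meets $A$ stays inside $A$ and its descendants. It therefore has a leader, and that leader lies in $A$. If an edge of $J$ leaves $A$, then one of these leaders is joined to $s$ by Lemma 4.4(a) and does not survive. By Lemma 4.4(b),

$$\mathbb E(2n'-n)\le n-\tfrac12y(\delta(A))\le k_A-\tfrac12y(\delta(A)).$$

**Case 3.** The part is a free layer $A$ with $p_A<h$. The edge $e_A$ prevents the first piece from being a leader, so $n\le k_A-1$. We claim that

$$\mathbb E(2n'-n)\le(k_A-2)^+.$$

This follows from $n'\le n$ unless $k_A\ge2$ and every piece except the first is a leader. In that situation, consider an edge of $J$ that leaves the second piece. If it leaves $A$, the second piece does not survive. If it goes to another piece of $A$, the later of the two pieces is a leader that does not survive. Lemma 4.4(c) now gives $\mathbb E(2n'-n)\le n-1=k_A-2$.

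Add the three cases, average over $F$, and apply Lemma 4.3 with $y=x+u$. For $h\le\lambda_i$ we obtain

$$\mathbb E\big(2N_i'(h)-N_i(h)\big)\le2\eta+w(I_i)-\frac12\sum_{A\subseteq V_i:\ p_A\ge h}u(\delta(A)),$$

where the sum is over free layers. This also holds trivially if $O_i=\emptyset$. Integrating, and using (3) and Lemma 4.2(a),(c), gives

$$2\,\mathbb E\,c(K)\le\sum_i\Big(\mathbb E\,c(T_i\cap O_i)+\big(\tfrac12+2\eta+w(I_i)\big)\lambda_i\Big)-\frac12c(u). \tag{4}$$

It remains to join the vertices of $W$. Call an index $i$ with $0<i<q$ *bad* if $J$ meets $B_i$. This has probability at most $\eta/2$. Since $F$ has no edge in $B$, the $s$-$t$ path in $F+J$ passes through $v_i$ whenever $i$ is not bad. So $F+J+K$ becomes connected if we add an auxiliary edge $v_{i-1}v_i$ for every bad $i$.

Remove the auxiliary edges one at a time. If removing $v_{i-1}v_i$ disconnects the graph, then the resulting cut separates $v_{i-1}$ from $v_i$. It therefore contains an edge of $G$ of cost at most $\nu_i$, which we add. The added edges form a set $K'$ with

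$$2\,\mathbb E\,c(K')\le\eta\sum_i\nu_i .$$

The multigraph $F+J+2K+2K'$ is an $s$-$t$ walk. We have $\mathbb E\,c(J)\le\frac12c(x)+\frac12c(u)$ and

$$\mathbb E\,c(F)+\sum_i\mathbb E\,c(T_i\cap O_i)=\sum_i\mathbb E\,c(T_i)\le c(x)-c(x|_B)-c(w).$$

Adding these bounds to (4) and to the bound on $K'$ proves the theorem. □

## 5 Bounds on the Gap

We first combine Sections 3 and 4 into an inequality that does not depend on Theorem 2.3.

**Theorem 5.1** *If $s\neq t$, then for all $c\geq 0$ and $x\in P(G,s,t)$,*

$$\mathrm{OPT}\le\frac32c(x)-\frac{d(s,t)}{4000\,\ell(G,s,t)} .$$

*Proof.* Let $\eta=0.01$ and take a maximal chain. If $O_i\ne\emptyset$, then $x(O_i)\ge0.98$ by Lemma 3.2(a). In this case let $w_i'=\operatorname{top}(O_i,0.9)$, and let $\lambda_i$ be its threshold. If $O_i=\emptyset$, let $w_i'=0$ and $\lambda_i=0$.

On $E_i$, let $w$ be the coordinatewise maximum of $w_i'$ and $\operatorname{top}(E_i,0.08)$. Then $(w,\lambda)$ is admissible and $w(I_i)\le0.08$.

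Put $g_i=c(w|_{E_i})$. We have $g_i\ge0.9\lambda_i$ and $g_i\ge0.005\mu_i$, with $\mu_i$ as in Lemma 3.3. Some cut of $G_i$ consists of edges of cost at least $\nu_i$, and its $x$-value is at least $0.98$. Hence also $g_i\ge0.08\nu_i$. The $i$-th summand in Theorem 4.1 is therefore at least

$$g_i-0.6\lambda_i-0.01\nu_i\ \ge\ \Big(1-\frac23-\frac18\Big)g_i\ \ge\ \frac{g_i}5\ \ge\ \frac{\mu_i}{1000}.$$

The total saving is at least $c(x|_B)+\sum_i\mu_i/1000$. By Lemma 3.3, this is at least $d(s,t)/(4000\,\ell(G,s,t))$. □

The saving in Theorem 5.1 is small when the endpoints are close together. In that case the problem is nearly a tour problem.

*Proof of Theorem 2.5.* For $s=t$ the upper bound follows from Theorem 2.3, so let $s\ne t$. Let $x$ be an optimal point of $P(G,s,t)$. Adding a shortest $s$-$t$ path to $x$ gives a vector with value at least 2 on every cut. Apply Theorem 2.3 to this vector, and add the path once more to the resulting closed walk. This shows that

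$$\mathrm{OPT}\le\Big(\frac32-\varepsilon_0\Big)\mathrm{LP}+\frac52\,d(s,t).$$

Add $10^4\ell$ times the inequality of Theorem 5.1. The terms in $d(s,t)$ cancel, and the upper bound follows.

The lower bound is the usual cycle example, transferred to $G$. We may assume $\ell\ge2$. Partition $V$ into connected sets that form the labeled minor $C_{2\ell}$, and choose one edge between each two consecutive sets. Give cost 0 to edges inside the sets, cost 1 to the chosen edges, and cost $3\ell$ to all other edges.

The vector with value 2 inside the sets and value 1 on the chosen edges is feasible, so $\mathrm{LP}\le2\ell$. A walk that avoids the edges of cost $3\ell$ projects to a walk in $C_{2\ell}$. By Example 1.1, $\mathrm{OPT}\ge3\ell-2$. □

*Proof of Theorem 2.7.* Let $x$ be feasible for the Held–Karp relaxation, so that $x(E)=n-1$. Put $\Gamma=\frac32c(x)-\mathrm{OPT}$. Use $\eta=0$ and the chain with $q=1$, and write $I=I_1$ and $O=O_1$. The set $\{s\}$ is narrow, so $u\ne0$. Hence $O\ne\emptyset$ and $x(O)\ge1$.

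Apply Theorem 4.1 with $w=\operatorname{top}(O,1)$ and $\lambda_1$ equal to its threshold. This gives

$$\Gamma\ge c(w)-\frac{\lambda_1}2\ge\frac{c(w)}2\ge\frac{c(x|_O)}{2x(O)} .$$

Next let $w'=\operatorname{top}(O,3/4)$, and let $\lambda_1$ be its threshold. Let $w''=\operatorname{top}(I,1/4)$ if $x(I)\ge1/4$, and let $w''=x|_I$ otherwise. Theorem 4.1 with $w=w'+w''$ gives

$$\Gamma\ge c(w')-\frac34\lambda_1+c(w'')\ge c(w'')\ge\frac{c(x|_I)}{1+4x(I)} .$$

Together, these yield

$$c(x)\le\Gamma\,\big(2x(O)+1+4x(I)\big)\le4(n-1)\,\Gamma .$$

A walk can be shortcut to a Hamiltonian path in a metric, so the upper bound follows.

For the lower bound, take the metric of the cycle in Example 1.1 with $a=\lfloor n/2\rfloor$ and $b=n-a$. Then $\mathrm{OPT}=n+a-2\ge(3n-5)/2$. The standard Held–Karp solution for this instance has value $1/2$ on the triangle formed by $s$ and its two neighbors, value $1/2$ on the corresponding triangle at $t$, and value 1 on the other edges of the cycle. Its cost is $n$. □

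## 6 Linear Descriptions

Lam and Newman build the 2-connected $C_6$ minor free graphs from small graphs by duplicating vertices of degree two. We show that when any cycle is excluded, all facets come from finitely many graphs by duplicating larger parts. The final pruning step is a standard one for graphs without long paths [NO12].

The walk polyhedron is the convex hull of the walks with multiplicities at most 2, plus the nonnegative orthant. In this section we consider only such walks. For $c\ge0$ with $c\ne0$, let $\Lambda(c)$ be the space of vectors that vanish wherever $c$ does and take the same value on all $c$-optimal walks. Then $c$ is the normal of a facet if and only if $\Lambda(c)=\mathbb Rc$.

Disjoint sets $D_1,\dots,D_M\subseteq V\setminus\{s,t\}$ are *twins* if no edge joins two of them, and they can be identified with one another in a way that preserves adjacency inside them and adjacency to each remaining vertex. The sets of edges meeting the different twins are then identified as well. Let $c_j$ be the restriction of $c$ to the edges meeting $D_j$.

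A *pattern* is a vector with entries in $\{0,1,2\}$ on the edges meeting a twin. It must have even degree at each vertex of the twin and connect each such vertex to the outside. A walk places a pattern on every twin. The following operations produce walks from walks:

- permuting the patterns among the twins;
- adding two new twins that carry the same pattern;
- if three twins carry the same pattern, deleting two of them, or giving those two any common pattern.

**Lemma 6.1** *For every $N$ there is an $M$ with the following property. Suppose that $c$ is a facet normal and that $G$ has $M$ twins with at most $N$ patterns. Then two twins can be deleted so that the restriction of $c$ is a facet normal for the smaller graph and has the same set of entries as $c$.*

*Proof.* We first find many twins with equal costs. Group the twins $D_j$ according to three data: the zero set of $c_j$, the set of $c_j$-cheapest patterns, and the set $\mathcal S$ of patterns that $D_j$ carries in optimal walks. The number of groups is bounded in terms of $N$. (So is the number of edges meeting a twin, since each such edge can be given multiplicity 1 or 2 or be omitted only within a pattern, and we may take $N$ to be at least $3$ to the power of that number.) Consider a largest group.

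Let $f_j(\sigma)$ be the amount by which $c_j(\sigma)$ exceeds the least cost of a pattern on $D_j$. In an optimal walk, a pattern that is not cheapest occurs on at most two twins of the group, since otherwise we could replace two of its occurrences. So all but at most $2N$ twins of the group carry cheapest patterns.

Fix a pattern $\sigma\in\mathcal S$ that is not cheapest. Choose $j$ in the group with $f_j(\sigma)$ largest, and take an optimal walk with $\sigma$ on $D_j$. Exchanging $\sigma$ with a cheapest pattern carried by $D_{j'}$ changes the cost by $f_{j'}(\sigma)-f_j(\sigma)$. By optimality and the choice of $j$, this is zero. Repeating the argument for each $\sigma$, we find that all but at most $2N^2$ twins of the group have the same function $f_j$ on $\mathcal S$.

Let $D_j$ and $D_{j'}$ be two of these twins. Place the vector $c_j-c_{j'}$ on the edges meeting $D_j$, and extend it by zero. It belongs to $\Lambda(c)$, so it equals $\theta c$ for some $\theta$. If $\theta\ne0$, then $c_{j'}=0$, and then $c_j=0$ because the zero sets agree. In either case $c_j=c_{j'}$.

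For large $M$ we thus obtain $2N+3$ twins with a common cost vector $c_1$. From now on we consider only these twins. Delete two of them other than $D_1$ to obtain $G^-$ and $c^-$. The vector $c^-$ has the same set of entries as $c$. Let $c'\in\Lambda(c^-)$. We must show that $c'$ is a multiple of $c^-$.

Fix a cheapest pattern $\sigma_0$. Every walk in $G^-$ has three twins with the same pattern. In an optimal walk, two of these may be given any common cheapest pattern. Hence every pattern $\sigma$ that occurs in an optimal walk of $G^-$ also occurs in one where another twin carries $\sigma_0$.

Permuting and exchanging these two patterns shows that $c'_j(\sigma-\sigma_0)$ does not depend on $j$. Denote it by $f(\sigma)$. Replacing two copies of a cheapest pattern $\sigma$ by two copies of $\sigma_0$ shows that $f(\sigma)=0$ for all cheapest $\sigma$.

Extend $c'$ to $G$ by using $c_1'$ on the two deleted twins. Let $X$ be an optimal walk in $G$, and let $\sigma$ be a pattern that it uses three times. Remove two occurrences of $\sigma$, and place the remaining patterns on the twins of $G^-$. This gives a walk $X^-$ with

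$$c(X)=c^-(X^-)+2c_1(\sigma).$$

On the other hand, $\mathrm{OPT}(G)\le\mathrm{OPT}(G^-)+2c_1(\sigma_0)$. So $X^-$ is optimal and $\sigma$ is cheapest. It follows that

$$c'(X)=c'(X^-)+2c_1'(\sigma_0),$$

which does not depend on $X$. The extension of $c'$ therefore lies in $\Lambda(c)=\mathbb Rc$. □

In applying the lemma, we take $N=3^r$, where $r$ bounds the number of edges meeting a twin.

*Proof of Theorem 2.8.* Statements 1 and 2 are equivalent by Corollary 2.6.

Suppose that $\mathcal G$ contains all cycles. In Example 1.1, take sides with 3 and $b\ge3$ edges. Give cost $b-2$ to each edge of the first side and cost 1 to each edge of the second. Both choices of the odd side then have optimal cost $5b-8$.

Varying the omitted edge shows that a vector in $\Lambda(c)$ is constant on each side, say with values $\alpha$ and $\beta$. Comparing the two choices gives $3\alpha+2(b-1)\beta=4\alpha+b\beta$, that is, $\alpha=(b-2)\beta$. So $c$ is a facet normal. Since $b$ is arbitrary, statement 3 fails.

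Now suppose that the graphs of $\mathcal G$ have circumference at most $k$. The walk polyhedron of $G$ is the product of the walk polyhedra of its blocks, where the endpoints in a block are its vertices nearest to $s$ and to $t$. We may therefore assume that $G$ is a block. By a theorem of Dirac [Dir52], it then has no path with $k^2$ edges.

Given a facet normal, apply Lemma 6.1 as long as possible. The graph stays connected and acquires no new paths. Take a depth-first search tree of the final graph. Its depth is less than $k^2$.

We show by induction on height that its subtrees have size bounded in terms of $k$. Suppose that the subtrees at the children of a vertex $v$ have bounded size. Their outside neighbors lie among $v$ and its ancestors. Apart from at most two subtrees that contain $s$ or $t$, they therefore fall into a bounded number of families of twins, each twin meeting a bounded number of edges. These families have bounded size, because Lemma 6.1 no longer applies. This completes the induction.

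The final graph is thus one of finitely many graphs, and these have finitely many facets over all choices of endpoints. The reduction preserves the set of entries of the normal. Hence the primitive integer multiple of the original normal has entries bounded in terms of $k$, and statement 3 holds. □
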